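# Computational Guarantees for Restarted PDHG for LP based on the Condition Measures of Only One Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong and Freund bounded the iterations of the restarted primal-dual hybrid gradient method (PDHG) for linear optimization (LP) using the limiting error ratios and the LP sharpness of the primal and dual problems. Their bound is large whenever either problem is badly conditioned. We show that one well-conditioned side suffices for every LP, including degenerate instances with multiple optima. A new restart scheme identifies the optimal partition in a number of PDHG steps that depends only logarithmically on the condition measures of the worse side. Up to logarithms, this number is at most the condition number of the better side times one plus the dimension of its optimal face. A second bound has square-root dependence on the problem size. After this one-time cost, conjugate gradient steps converge to a strictly complementary solution at a rate that involves neither sharpness nor error ratios. A tuning-free version attains these bounds up to logarithmic factors and is never worse, up to an absolute constant, than the earlier bound. On a four-variable family the improvement over the original algorithm is exponential.

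## 1. Introduction, Motivations, and Main Results

We study first-order methods for the LP pair

$$\min_{x\in\mathbb R^n}\{c^\top x: Ax=b,\ x\ge0\},\qquad \max_{y\in\mathbb R^m}\{b^\top y: s=c-A^\top y\ge 0\}.\tag{1.1}$$

These methods access $A$ only through matrix-vector products, so they apply to instances that are too large to factorize. A leading example is restarted PDHG (rPDHG), which Applegate et al. [2] showed to converge linearly. Xiong and Freund [19] expressed its rate through the geometry of (1.1) near the optimal solutions. We aim to improve their guarantee.

We adopt the assumptions of [19]: an optimal solution exists, both problems have non-optimal feasible solutions, and $Ac=0$. We also scale the data so that $\|A\|=\|b\|=\|c\|=1$, which changes none of the condition measures. For unscaled data, divide $\varepsilon$ by $\max\{\|b\|/\|A\|,\|c\|\}$ in our bounds.

Let $V_p=\{x:Ax=b\}$ and $V_d=c+\operatorname{Im}(A^\top)$. Let $\mathcal F_p$ and $\mathcal F_d$ be their intersections with $\mathbb R^n_+$, and let $\mathcal X^\star$ and $\mathcal S^\star$ be the optimal sets. Let $\kappa$ be the ratio of the largest to the smallest positive singular value of $A$. Put $q=A^\dagger b$, so that $1\le\|q\|\le\kappa$. The error of a pair is

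$$\mathcal E(x,s)=\max\{\operatorname{Dist}(x,\mathcal X^\star),\operatorname{Dist}(s,\mathcal S^\star)\}.$$

**Definition 1.1** ([19]). For $x^\star\in\mathcal X^\star$, the primal *limiting error ratio* and *LP sharpness* are

$$\theta_p^\star=\lim_{t\downarrow0}\ \sup_{x\in V_p,\ \operatorname{Dist}(x,\mathcal X^\star)\le t}\frac{\operatorname{Dist}(x,\mathcal F_p)}{\operatorname{Dist}(x,\mathbb R^n_+)},\qquad \mu_p=\inf_{x\in\mathcal F_p\setminus\mathcal X^\star}\frac{c^\top(x-x^\star)}{\|c\|\operatorname{Dist}(x,\mathcal X^\star)},$$

where $0/0=1$. The dual measures $\theta_d^\star$ and $\mu_d$ are defined likewise from $V_d,\mathcal F_d,\mathcal S^\star$, with $q$ in place of $c$.

The error ratios lie in $[1,\infty)$ and the sharpness values in $(0,1]$. Theorem 3.1 of [19] states that rPDHG reaches $\mathcal E\le\varepsilon$ in $O(\mathcal N\ln(\mathcal N/\varepsilon))$ iterations, where

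$$\mathcal N=\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)\Big(\theta_p^\star+\theta_d^\star+\frac{\operatorname{Dist}(0,\mathcal X^\star)}{\|q\|}+\frac{\operatorname{Dist}(c,\mathcal S^\star)}{\|c\|}\Big).\tag{1.2}$$

### 1.1 Motivating issues

Assign a condition number to each side:

$$\mathcal N_p=\frac{\kappa\theta_p^\star}{\mu_p},\qquad \mathcal N_d=\frac{\kappa\theta_d^\star}{\mu_d},\qquad \bar{\mathcal N}=\mathcal N_p+\mathcal N_d .$$

The first issue is that $\mathcal N\ge\bar{\mathcal N}$, so the worse side controls (1.2). This remains true for the sharper Theorem 3.2 of [19], whose step-sizes require knowing $\mu_p/\mu_d$. The second issue is that these measures multiply $\ln(1/\varepsilon)$, so their cost recurs with every digit of accuracy.

One could try to solve the better side first and recover the other by complementary slackness. Multiple optima obstruct this approach. A computed primal solution can vanish in coordinates where other optimal solutions are positive, and then it does not tell us which dual slacks must vanish. Such coordinates can also be hard to detect, because they may be tiny on all of $\mathcal X^\star$. Section 4 gives a small example.

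### 1.2 New computational guarantees based on one side

Let $B=\{j: x_j>0\text{ for some }x\in\mathcal X^\star\}$. This set and its complement form the *optimal partition*. Let $\kappa_B$ be the ratio of the largest to the smallest positive singular value of the column submatrix $A_B$. Put $d_p=\dim\mathcal X^\star$, $d_d=\dim\mathcal S^\star$ and $\bar n=m+n$, and define

$$\mathcal T_p=\mathcal N_p\,\ln(\bar n\mathcal N_p)\cdot\min\Big\{d_p+\ln\bar{\mathcal N},\ \ \sqrt{\bar n}\,\mathcal N_p\ln\bar{\mathcal N}\Big\}.\tag{1.3}$$

Define $\mathcal T_d$ in the same way from $\mathcal N_d$ and $d_d$. An *iteration* means $O(1)$ products with $A$ and $A^\top$ and $O(\bar n)$ other arithmetic operations.

**Main Result 1** (Less formal restatement of Theorems 3.1 and 3.2). *Given constant-factor estimates of the condition measures and face dimensions, a deterministic method that stores $O(1)$ vectors computes a pair within distance $\varepsilon$ of a strictly complementary solution in*

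$$O\Big(\min\{\mathcal T_p,\mathcal T_d\}+\kappa_B\ln\frac1\varepsilon\Big)\tag{1.4}$$

*iterations. Moreover, $\kappa_B\le7\min\{\mathcal N_p,\mathcal N_d\}$. Without any estimates, one method reaches $\mathcal E\le\varepsilon$ both within (1.4) times a polylogarithmic factor and within $O(\bar{\mathcal N}\ln(\bar{\mathcal N}/\varepsilon))$ iterations.*

### 1.3 Remarks on Main Result 1

**Logarithmic dependence on the worse side.** The measures $\theta_d^\star$ and $\mu_d$ enter $\mathcal T_p$ only through $\ln\bar{\mathcal N}$. Thus (1.4) is polynomial in $\bar n$ and $\ln(1/\varepsilon)$ when one side has polynomially bounded condition number, even if the other is exponentially ill-conditioned. We assume no uniqueness, nondegeneracy, boundedness or strict feasibility.

**The rate of linear convergence.** The coefficient of $\ln(1/\varepsilon)$ drops from $\mathcal N$ to $\kappa_B$. This is the coefficient that conjugate gradients would have if the optimal partition were given in advance.

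**The main idea.** We push a nearly optimal point away from its constraints, shrink the length scale, and repeat. For each constraint that is not always active, we track the largest slack attainable at a nearby optimal point, relative to the current scale. This ratio may start out tiny, but it doubles whenever the push moves the point only a little. Weak pushes fail to do so at most $3d_p$ times, and sufficiently strong pushes never fail.

**Limitations.** The result concerns a new restart scheme. Section 4 shows that (1.4) is false for the algorithm of [19, Theorem 3.1]. Like [19], we count iterations in exact arithmetic, and our length scales can become very small. We do not know whether the dimension terms in (1.3) are necessary.

### 1.4 Related works for large-scale LP

For unique optima, [20] bounds the limiting error ratio by means of sharpness. In the same setting, Xiong [18] proves a two-stage bound whose second stage is governed by the optimal basis. Its first stage is linear in a primal-dual condition number, as is the level-set bound of [21]. Lu and Yang [14, 15] and Díaz et al. [8] study identification and fast local convergence under degeneracy. Liu, Lu and Ge [12] show that PDHG eventually reduces to a linear system determined by its limit point. A final linear-algebraic stage is therefore a known phenomenon. Our contribution is the one-sided bound on the cost of reaching it.

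Cole et al. [6] obtain logarithmic dependence on $b$ and $c$, with polynomial dependence on a circuit imbalance of $A$. Their bound is incomparable with ours. Circuit imbalance is a global measure, and it is unbounded in Section 4 while $\mathcal N_p$ stays bounded.

Restarting with rescaled step-sizes under a sharpness condition is due to Colbrook [5] and Adcock, Colbrook and Neyra-Nesterenko [1]; see also [10]. Lemma 2.5 is a version of their scheme, and [1] also uses a grid search over unknown constants. That scheme solves the side to which it is applied, and our $\bar{\mathcal N}\ln(\bar{\mathcal N}/\varepsilon)$ bound follows by applying it to both sides.

Auxiliary slack variables were used to find always-active constraints by Freund, Roundy and Todd [9]. Our dimension count is in the spirit of facial reduction [3]. Doubling potentials appear in rescaling algorithms for maximum support problems [7, 16], which change the metric or recompute projection matrices.

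### 1.5 Notation

Norms are Euclidean or spectral. We write $v^+$ and $v^-$ for the positive and negative parts of $v$, $\mathbf 1$ for the vector of ones, and $e_j$ for a coordinate vector. The projection onto a closed convex set $C$ is $P_C$, and $\sigma^+_{\min}$ is the smallest positive singular value. The notation $O(\cdot)$ hides absolute constants, and $\varepsilon\in(0,1)$.

### 1.6 Organization

Section 2 puts both problems in a common form and reviews PDHG. Section 3 states and proves the guarantees. Section 4 compares the new method with rPDHG on a simple family. The appendices contain the remaining proofs.

## 2. Preliminaries for LP and PDHG

The lemmas of this section are proved in Appendix A.

### 2.1 A common formulation of the primal and dual problems

Consider a generic LP over a Euclidean space $E$ with $\nu$ inequalities:

$$f^\star=\min_{u\in E}\{g^\top u:\ \ell(u):=Gu-h\ge0\},\qquad\|G\|\le\tfrac12 .\tag{2.1}$$

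Let $U^\star\neq\emptyset$ be its optimal set, and let $I$ be the set of rows that are active on all of $U^\star$. The optimal multipliers form the set

$$\Lambda^\star=\{\lambda\ge0:\ G^\top\lambda=g,\ \operatorname{supp}\lambda\subseteq I\}.$$

For $0<\alpha\le1\le\beta$, call (2.1) *$(\alpha,\beta)$-sharp* if

$$\alpha\operatorname{Dist}(u,U^\star)\le g^\top u-f^\star+\beta\|\ell(u)^-\|\quad\text{for all }u\in E.\tag{2.2}$$

In that case we write $H=\beta/\alpha$. We use two instances of (2.1).

- The **primal form** has $u=x\in\mathbb R^n$, $g=c$ and $\ell(x)=\frac14(Ax-b,\ b-Ax,\ x)$. A multiplier $(\lambda_1,\lambda_2,\lambda_3)\in\Lambda^\star$ gives the dual solution $y=(\lambda_1-\lambda_2)/4$, $s=\lambda_3/4$.
- The **dual form** has $u=y\in\operatorname{Im}(A)$, $g=-b$ and $\ell(y)=\frac12(c-A^\top y)$. A multiplier $\lambda\in\Lambda^\star$ gives the primal solution $x=\lambda/2$.

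The dimension $d=\dim U^\star$ equals $d_p$ and $d_d$, respectively. In both cases $d\le\nu\le2\bar n$.

**Lemma 2.1.** *The primal form is $(\mu_p,\,18\kappa\theta_p^\star)$-sharp, with $H=18\mathcal N_p$. The dual form is $(\mu_d\|q\|/\kappa,\,4\theta_d^\star\|q\|)$-sharp, with $H=4\mathcal N_d$.*

**Lemma 2.2.** *Suppose that (2.1) is $(\alpha,\beta)$-sharp. For every $v\in\operatorname{Im}(G_I^\top)$ with $\|v\|\le\alpha$, there is a $\lambda\ge0$ supported on $I$ with $G^\top\lambda=g-v$ and $\|\lambda\|\le\beta$.*

The worse side enters the analysis of Algorithm 1 only through the number $R$ in the next lemma.

**Lemma 2.3.** *Let $R\ge18\bar{\mathcal N}$.*

1. *The rows outside $I$ are the constraints $x_j\ge0$ with $j\in B$ in the primal form, and $s_j\ge0$ with $j\notin B$ in the dual form.*
2. *In both forms $\operatorname{Dist}(0,U^\star)\le R$. For each $j\notin I$ there is a $u\in U^\star$ with $\|u\|\le R$ and $\ell_j(u)\ge1/R$.*
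3. *$\kappa_B\le7\min\{\mathcal N_p,\mathcal N_d\}$.*

### 2.2 Convergence properties of PDHG

The Lagrangian of (2.1) is $\mathcal L(u,\lambda)=g^\top u-\lambda^\top\ell(u)$. For $\omega>0$, consider the iteration

$$\lambda^{k+1}=\Big(\lambda^k-\tfrac1\omega\,\ell\big(u^k-\omega(g-G^\top\lambda^k)\big)\Big)^+,\qquad u^{k+1}=u^k-\omega(g-G^\top\lambda^{k+1}).\tag{2.3}$$

For $k\ge1$ the argument of $\ell$ equals $2u^k-u^{k-1}$. Hence (2.3) is PDHG [4] with step-sizes $\omega$ and $1/\omega$, written as in [13]. An *epoch* of length $K$ returns the average $(\bar u,\bar\lambda)$ of iterates $1,\dots,K$. Define

$$\|(u,\lambda)\|_\omega^2=\tfrac1\omega\|u\|^2+\omega\big(\|\lambda\|^2-\|G^\top\lambda\|^2\big).$$

**Lemma 2.4.** *For all $u\in E$ and $\lambda\ge0$,*

$$\mathcal L(\bar u,\lambda)-\mathcal L(u,\bar\lambda)\le\frac{\|u-u^0\|^2/\omega+\omega\|\lambda-\lambda^0\|^2}{2K}.\tag{2.4}$$

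*Also, an epoch does not increase the $\|\cdot\|_\omega$-distance to any saddlepoint.*

For $\Delta>\delta>0$, the procedure $\mathrm{Refine}(u^0,\Delta,\delta)$ runs $\lceil\log_2(\Delta/\delta)\rceil$ epochs of length $\lceil2H\rceil$. Epoch $i=0,1,\dots$ uses $\omega=2^{-i}\Delta/\beta$. It starts from the previous average of $u$ (initially $u^0$), with the multiplier reset to zero.

**Lemma 2.5.** *Suppose that (2.1) is $(\alpha,\beta)$-sharp and $\operatorname{Dist}(u^0,U^\star)\le\Delta$. Then $u=\mathrm{Refine}(u^0,\Delta,\delta)$ satisfies $\operatorname{Dist}(u,U^\star)\le\delta$ and*

$$\|u-u^\star\|^2\le\|u^0-u^\star\|^2+\tfrac43\Delta^2\quad\text{for every }u^\star\in U^\star.\tag{2.5}$$

*The same holds if longer epochs are used.*

## 3. Computational Guarantees for PDHG with Centering Restarts

Given $p\in E$ and $M\ge1$, define the *lifted problem at $p$* in the variables $w=(a,z)\in E\times\mathbb R^\nu$:

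$$\min\ Mg^\top a\quad\text{s.t.}\quad\frac1{3M}\begin{pmatrix}\ell(p+Ma)\\ \ell(p+Ma)-z\end{pmatrix}\ge0 .\tag{3.1}$$

Its optimal set is

$$W^\star=\{(a,z):p+Ma\in U^\star,\ z\le\ell(p+Ma)\}.$$

Starting PDHG at a positive $z$ pushes every constraint toward positive slack. A larger $M$ makes it cheaper to move $p$, and so strengthens the push.

> **Algorithm 1: PDHG with centering restarts**
>
> **Input:** the primal or dual form, and parameters $\alpha,\beta,R,M,L$.
>
> Set $Q=1000\nu^2H^2$ and $r_0=2R$. Define the scales
> $$\rho_k=r_k/Q,\qquad\delta_k=\rho_k/Q,\qquad r_{k+1}=\rho_k/16 .$$
>
> **Stage I (centering).** Compute $p_0=\mathrm{Refine}(0,R,\delta_0)$. For each level $k=0,\dots,L-1$, apply Refine to the lifted problem at $p_k$, with sharpness constants $(\alpha/2,5M\beta)$:
> $$(a_k,z_k)=\mathrm{Refine}\big((0,\rho_k\mathbf 1),\ 2\sqrt\nu\rho_k,\ \delta_{k+1}/M\big),\qquad p_{k+1}=p_k+Ma_k .$$
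> Set $\hat I=\{i:\ell_i(p_L)<r_L/4\}$.
>
> **Stage II (multipliers).** Let $\eta=\alpha/\sqrt\nu$ and $g'=g-\eta G_{\hat I}^\top\mathbf 1$. On the problem $\min\{g'^\top u:G_{\hat I}u\ge0\}$, run $\lceil\log_2(4H\sqrt\nu)\rceil$ epochs of length $\lceil16H\rceil$ with $\omega=1$. Start each epoch from $u=0$ and the previous average multiplier (initially zero). Add $\eta\mathbf 1$ to the last average and pad with zeros to obtain $\tilde\lambda$.
>
> **Stage III (linear equations).** Read $B$ from $\hat I$ by Lemma 2.3(1), and read $(\tilde x,\tilde y)$ from $(p_L,\tilde\lambda)$ as in Section 2.1. Fix $x_j=0$ for $j\notin B$. Run conjugate gradients on $A_Bx_B=b$ from $\tilde x_B$, and on $A_B^\top y=c_B$ from $\tilde y$.

For a consistent system $Cv=f$ and a starting point $v^0$, Stage III applies conjugate gradients to $CC^\top\pi=f-Cv^0$ from $\pi=0$ and returns $v^t=v^0+C^\top\pi^t$. Let $v^\infty$ be the solution nearest to $v^0$. For $C\in\{A_B,A_B^\top\}$, the classical estimate [17, Chapters 6 and 8], applied on $\operatorname{Im}(C)$, gives

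$$\|v^t-v^\infty\|\le2\Big(\frac{\kappa_B-1}{\kappa_B+1}\Big)^t\|v^0-v^\infty\|.\tag{3.2}$$

### 3.1 Computational guarantees based on one side

**Theorem 3.1.** *Run Algorithm 1 on either form, with $(\alpha,\beta)$ satisfying (2.2) and $R\ge18\bar{\mathcal N}$. Choose either*

$$\text{(a) } M=1,\ \ L\ge9d+\log_2(2R^2),\qquad\text{or}\qquad\text{(b) } M=96H\sqrt\nu,\ \ L\ge\log_2(2R^2).$$

*Then Stages I and II use $O(LMH\ln(\nu H))$ PDHG steps and identify the optimal partition. After $O(\kappa_B\ln(2/\varepsilon))$ iterations of Stage III, both $x$ and $s=c-A^\top y$ are within distance $\varepsilon$ of the components of a strictly complementary optimal pair.*

Take $(\alpha,\beta)$ from Lemma 2.1, $R=18\bar{\mathcal N}$, and the smallest admissible $L$. The best of the four choices of form and $M$ then gives (1.4).

The next theorem removes the need to know these parameters. For $\circ\in\{p,d\}$, put

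$$\Gamma_\circ=\ln^4(2\mathcal N_\circ)\,\ln^2(\bar n+\ln\bar{\mathcal N}).$$

**Theorem 3.2.** *There is a deterministic method, given only the scaled data and $\varepsilon$, whose incumbent pair satisfies $\mathcal E\le\varepsilon$ from iteration $T$ onward, where*

$$T=O\Big(\min\Big\{\bar{\mathcal N}\ln\frac{\bar{\mathcal N}}\varepsilon,\ \ \min_{\circ\in\{p,d\}}\Gamma_\circ\Big(\mathcal T_\circ+\kappa_B\ln\frac1\varepsilon\Big)\Big\}\Big).$$

Theorem 3.2 is proved in Appendix B.

### 3.2 Two lemmas and the proof of Theorem 3.1

Throughout the rest of Section 3 we assume the hypotheses of Theorem 3.1. The first lemma describes Stage I and is proved in Section 3.3.

**Lemma 3.3.** *Stage I uses $O(LMH\ln(\nu H))$ steps. Its output satisfies $\operatorname{Dist}(p_L,U^\star)\le\delta_L$, and $\ell_j(p_L)\ge r_L/2$ for all $j\notin I$. In particular $\hat I=I$.*

The second lemma shows that once $I$ is known, the same constant $H$ controls the multiplier problem.

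**Lemma 3.4.** *Suppose that $\hat I=I$. Then Stage II uses $O(H\ln(\nu H))$ steps, and $\|\tilde\lambda-\lambda^\star\|\le\eta/4$ for some $\lambda^\star\in\Lambda^\star$ with $\lambda_I^\star\ge\eta\mathbf 1$.*

*Proof.* Let $\Lambda'=\{\lambda\in\mathbb R_+^I:G_I^\top\lambda=g'\}$. Since $\|\eta G_I^\top\mathbf 1\|\le\alpha/2$, Lemma 2.2 shows that for each $v\in\operatorname{Im}(G_I^\top)$ with $\|v\|\le\alpha/2$ there is a $\lambda(v)\geq 0$ with

$$G_I^\top\lambda(v)=g'-v,\qquad\|\lambda(v)\|\le\beta .$$

In particular $(0,\lambda(0))$ is a saddlepoint of the Stage II problem. Neither an epoch nor the reset $u\gets0$ increases the distance to this point in the norm of Lemma 2.4. As $\|G_I\|\le1/2$, all average multipliers have norm at most $(1+2/\sqrt3)\beta\le3\beta$.

Consider an epoch whose initial multiplier $\lambda^0$ is at distance $D$ from $\Lambda'$. Put $v=G_I^\top\bar\lambda-g'\in\operatorname{Im}(G_I^\top)$. Taking $\lambda=P_{\Lambda'}(\lambda^0)$ and $u=Kv$ in (2.4) gives

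$$K\|v\|^2\le\frac{K^2\|v\|^2+D^2}{2K},$$

so $\|v\|\le D/K$. If $v=0$, then $\bar\lambda\in\Lambda'$. Otherwise let $t=\|v\|/(\|v\|+\alpha/2)$. Then

$$(1-t)\bar\lambda+t\,\lambda\Big(\frac{\alpha v}{2\|v\|}\Big)\in\Lambda',$$

and hence $\operatorname{Dist}(\bar\lambda,\Lambda')\le4\beta t\le8H\|v\|\le D/2$.

The initial distance is at most $\beta$, so the final distance is at most $\beta/(4H\sqrt\nu)=\eta/4$. Adding $\eta\mathbf 1$ and padding with zeros maps $\Lambda'$ into $\Lambda^\star$. ∎

*Proof of Theorem 3.1.* The two lemmas give the step count and the partition. Let $u^\circ=P_{U^\star}(p_L)$. For $j\notin I$,

$$\ell_j(u^\circ)\ge(r_L-\delta_L)/2>\delta_L\ge\|p_L-u^\circ\|.$$

Let $(x^\circ,y^\circ,s^\circ)$ be the optimal solution of (1.1) that corresponds to $(u^\circ,\lambda^\star)$. We claim that

$$\|\tilde x-x^\circ\|<\min_{j\in B}x_j^\circ,\qquad\|\tilde y-y^\circ\|<\min_{j\notin B}s_j^\circ .\tag{3.3}$$

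For the variable represented by $u$, this follows from the preceding display. For the other variable we use Lemma 3.4. In the primal form its error is at most $\sqrt2\eta/16$ and its margin is at least $\eta/4$. In the dual form these numbers are $\eta/8$ and $\eta/2$. This proves (3.3). Both errors are at most $1$, since $\eta\le1$ and $\delta_L\le2^{-L}r_0\le1$.

Let $x^\infty$ be the projection of $\tilde x$ onto $\{x:Ax=b,\ x_j=0\text{ for }j\notin B\}$. Let $y^\infty$ be the projection of $\tilde y$ onto $\{y:A_B^\top y=c_B\}$. These affine sets contain $x^\circ$ and $y^\circ$, so (3.3) also holds for the projections. Since $\|A\|=1$, it follows that $x^\infty_B>0$ and $(c-A^\top y^\infty)_j>0$ for $j\notin B$. Thus $(x^\infty,y^\infty)$ is optimal and strictly complementary. Estimate (3.2) completes the proof. ∎

### 3.3 Proof of Lemma 3.3

We first verify that Refine applies to the lifted problem.

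**Lemma 3.5.** *Problem (3.1) has the form (2.1) and is $(\alpha/2,5M\beta)$-sharp.*

*Proof.* Its constraint matrix has norm at most $\sqrt{M^2/2+1}/(3M)<1/2$. Given $w=(a,z)$, put $u=p+Ma$ and $u^\star=P_{U^\star}(u)$. The point $\big((u^\star-p)/M,\ \min\{z,\ell(u^\star)\}\big)$ lies in $W^\star$. Hence

$$\operatorname{Dist}(w,W^\star)\le\tfrac32\operatorname{Dist}(u,U^\star)+\|(\ell(u)-z)^-\|.$$

Together with (2.2), this gives

$$\tfrac\alpha2\operatorname{Dist}(w,W^\star)\le g^\top u-f^\star+\beta\big(\|\ell(u)^-\|+\|(\ell(u)-z)^-\|\big).$$

Here $g^\top u-f^\star$ is the objective gap of (3.1). The sum in parentheses is at most $3\sqrt2M\le5M$ times the norm of its constraint violation. ∎

The next lemma records what one push achieves.

**Lemma 3.6.** *We have $\operatorname{Dist}(p_k,U^\star)\le\delta_k$ for $k\le L$. For $k<L$ we have $\|a_k\|\le6\sqrt\nu\rho_k$, and there is a $\hat p\in U^\star$ with $\|\hat p-p_{k+1}\|\le\delta_{k+1}$ such that $J=\{i:\ell_i(\hat p)\le\rho_k/4\}$ satisfies*

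$$\frac{\rho_k}2\sum_{i\in J}\ell_i(u)\le\frac{a_k^\top(u-p_k)}M+4\nu\rho_k^2\qquad\text{for all }u\in U^\star.\tag{3.4}$$

*Proof.* Lemmas 2.3 and 2.5 give the distance bound for $k=0$. Assume it for $k$, and write $w^0=(0,\rho_k\mathbf 1)$, $w=(a_k,z_k)$ and $\Delta=2\sqrt\nu\rho_k$.

The point $((P_{U^\star}(p_k)-p_k)/M,\,0)\in W^\star$ is within $\Delta$ of $w^0$, so Lemma 2.5 applies. Using (2.5) at this point gives

$$\|a_k\|\le\|w-w^0\|\le(1+\sqrt{7/3})\Delta\le6\sqrt\nu\rho_k .$$

Let $(\hat a,\hat z)=P_{W^\star}(w)$ and $\hat p=p_k+M\hat a\in U^\star$. Then $\|\hat p-p_{k+1}\|\le\delta_{k+1}$, which continues the induction. For $i\in J$,

$$(z_k)_i\le\hat z_i+\delta_{k+1}\le\ell_i(\hat p)+\delta_{k+1}\le\rho_k/2.$$

Given $u\in U^\star$, let $w^\star=((u-p_k)/M,\,z^\star)$, where $z_i^\star=\ell_i(u)$ for $i\in J$ and $z_i^\star=0$ otherwise. Then $w^\star\in W^\star$. Expanding the squares in (2.5) yields

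$$\sum_{i\in J}\big(\rho_k-(z_k)_i\big)\ell_i(u)-\frac{a_k^\top(u-p_k)}M=\langle w^0-w,w^\star\rangle\le\tfrac12\|w^0\|^2+\tfrac23\Delta^2\le4\nu\rho_k^2 .$$

Since $\ell(u)\ge0$, this proves (3.4). ∎

Call level $k$ *short* if $\|a_k\|\le M\rho_k/(16H)$, and *long* otherwise. For a fixed row $j\notin I$, define its *relative slack*

$$\gamma_k=\frac1{r_k}\max\{\ell_j(u):u\in U^\star,\ \|u-p_k\|\le r_k\}.$$

**Lemma 3.7.** *Every level satisfies $\gamma_{k+1}\ge\gamma_k/4$. Every short level satisfies $\gamma_{k+1}\ge2\gamma_k$.*

*Proof.* Write $r=r_k$, $\rho=\rho_k$ and $r'=r_{k+1}=\rho/16$, and note that $\delta_{k+1}\le r'/2$. Let $u$ attain the maximum in $\gamma_k$, and take $\hat p$ and $J$ from Lemma 3.6. Since $M\le96H\sqrt\nu$,

$$\|\hat p-p_k\|\le6M\sqrt\nu\rho+\delta_{k+1}\le577H\nu\rho\le r.$$

Thus $\|u-\hat p\|\le2r$.

The optimal point $\hat p+\frac{r'}{4r}(u-\hat p)$ lies within $r'$ of $p_{k+1}$. Its $j$-th slack is at least $\gamma_kr'/4$. This proves the first assertion.

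Now suppose the level is short. By (3.4),

$$\sum_{i\in J}\ell_i(u)\le\frac r{8H}+8\nu\rho\le\frac r{4H}.\tag{3.5}$$

Put $t=\rho/(4r)$, and step from $\hat p$ both toward and away from $u$:

$$u_{\rm f}=\hat p+t(u-\hat p),\qquad u_{\rm b}=\hat p-t(u-\hat p).$$

The forward point lies in $U^\star$ and has $\ell_j(u_{\rm f})\ge t\gamma_kr$. The backward point has objective value $f^\star$ and is nearly feasible:

- For $i\notin J$, we have $\ell_i(u_{\rm b})\ge\rho/4-\frac t2\|u-\hat p\|\ge0$.
- For $i\in J$, we have $\ell_i(u_{\rm b})=(1+t)\ell_i(\hat p)-t\ell_i(u)\ge-t\ell_i(u)$.

By (2.2) and (3.5), $\operatorname{Dist}(u_{\rm b},U^\star)\le tr/4=r'$.

Let $u'=\frac12\big(u_{\rm f}+P_{U^\star}(u_{\rm b})\big)\in U^\star$. The forward and backward steps cancel, so

$$\|u'-\hat p\|=\tfrac12\operatorname{Dist}(u_{\rm b},U^\star)\le r'/2.$$

Hence $\|u'-p_{k+1}\|\le r'$. Since the projected point has nonnegative slacks,

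$$\ell_j(u')\ge\tfrac12\ell_j(u_{\rm f})\ge\gamma_k\rho/8=2\gamma_kr' .\qquad∎$$

**Lemma 3.8.** *Under choice (b) there are no long levels. Under choice (a) there are at most $3d$.*

*Proof.* Under (b), Lemma 3.6 gives $\|a_k\|\le6\sqrt\nu\rho_k=M\rho_k/(16H)$.

Under (a), let $i<k$ be long levels, and let $p_i^\star=P_{U^\star}(p_i)$. The left side of (3.4) is nonnegative, so

$$a_k^\top(p_k-p_i^\star)\le4\nu\rho_k^2.$$

Since $\rho_{l+1}=\rho_l/(16Q)$, we also have

$$\|p_k-p_i^\star-a_i\|\le\delta_i+\sum_{l>i}6\sqrt\nu\rho_l\le2\sqrt\nu\rho_i/Q .$$

Combine these bounds with $\rho_k\le\rho_i/(16Q)$ and with $\rho_l<16H\|a_l\|$ for $l\in\{i,k\}$. The unit vectors $v_l=a_l/\|a_l\|$ then satisfy

$$v_i^\top v_k\le\frac{64\nu H^2+32\sqrt\nu H}Q\le\zeta:=\frac1{10\nu}.$$

Let $V$ be the $d$-dimensional linear space parallel to $U^\star$. Since $a_k=p_{k+1}-p_k$, we have $\operatorname{Dist}(a_k,V)\le2\delta_k$. On a long level this gives $\operatorname{Dist}(v_k,V)\le32H/Q\le\zeta$.

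Suppose there are $F\ge1$ long levels, and put $S=\sum_kv_kv_k^\top$, with all sums taken over long levels. Since $\sum_{i,k}v_i^\top v_k=\|\sum_kv_k\|^2\ge0$,

$$\operatorname{tr}(S^2)\le\sum_{i,k}|v_i^\top v_k|\le2\sum_{i,k}(v_i^\top v_k)^+\le2F+2F^2\zeta .$$

The Cauchy–Schwarz inequality now gives

$$F^2(1-\zeta^2)^2\le\big(\operatorname{tr}(P_VS)\big)^2\le d\,(2F+2F^2\zeta).$$

As $\zeta\le0.1$ and $d\zeta\le0.1$, we obtain $0.78F\le2d$. Hence $F\le3d$. ∎

*Proof of Lemma 3.3.* Fix $j\notin I$. By (2.5), the point supplied by Lemma 2.3(2) is within $2R=r_0$ of $p_0$. Therefore $\gamma_0\ge1/(2R^2)$. If there are $F$ long levels, Lemmas 3.7 and 3.8 give

$$\gamma_L\ge\frac{2^{L-3F}}{2R^2}\ge1.$$

Each $\ell_i$ is $\frac12$-Lipschitz. Thus $\ell_j(p_L)\ge r_L/2$, whereas $\ell_i(p_L)\le\delta_L/2<r_L/4$ for $i\in I$. This proves $\hat I=I$.

Computing $p_0$ takes $O(H\ln Q)$ steps. Each level uses $\lceil\log_2(32\sqrt\nu MQ^2)\rceil=O(\ln(\nu H))$ epochs of length $\lceil20MH\rceil$. ∎

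## 4. A Simple Family of Instances

For $\xi\in(0,\frac12]$, let

$$A_\xi=\begin{pmatrix}1&-1&\xi&0\\0&0&1&1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad c_\xi=P_{\operatorname{Null}(A_\xi)}(e_1).$$

All three norms are of order one, so scaling affects only constants. The circuit $(0,\xi,1,-1)$ shows that the circuit imbalance is at least $1/\xi$.

**Proposition 4.1.** *This family has $\mathcal N_p=O(1)$, $d_p=1$ and $\mathcal N_d=\Theta(1/\xi)$. Algorithm 1 reaches $\mathcal E\le\varepsilon$ in $O(\ln(1/(\xi\varepsilon)))$ iterations. In contrast, rPDHG started at zero with the step-sizes of [19, Theorem 3.1] needs $\Omega(1/\xi)$ iterations to reach $\mathcal E\le1/4$ as $\xi\downarrow0$, for any choice of restart times.*

*Proof.* Clearly $\kappa=O(1)$. The affine spaces are

$$V_p=\{(x_1,\ x_1+\xi x_3,\ x_3,\ 1-x_3)\},\qquad V_d=\{(1-s_2,\ s_2,\ s_3,\ s_3+\xi s_2)\}.$$

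Primal feasibility is equivalent to $x_1\ge0$ and $0\le x_3\le1$. Dual feasibility is equivalent to $0\le s_2\le1$ and $s_3\ge0$. Clipping these coordinates shows that both error ratios are $O(1)$.

The primal objective gap is $x_1$, so $\mu_p=\Theta(1)$ and $d_p=1$. The dual objective gap is $s_3+\xi s_2$, so $\mathcal S^\star=\{e_1\}$ and $\mu_d=\Theta(\xi)$. Theorem 3.1 gives the upper bound.

One step of rPDHG is

$$x'=(x-\tau(c-A^\top y))^+,\qquad y'=y+\sigma(b-A(2x'-x)).$$

The prescribed $\tau$ and $\sigma$ are of order one and satisfy $\tau\sigma\|A_\xi\|^2=1/4$. Compare the run with a run on the instance $\xi=0$ that uses the same step-sizes and restart times. There $c_0=(\frac12,\frac12,0,0)$, and all iterates have $x_1=x_2=y_1=0$. Hence they have $s_2=\frac12$.

Each of the two step maps is nonexpansive in its associated PDHG norm [11]. Since $\|A_0\|\le\|A_\xi\|$, both norms are equivalent to the Euclidean norm up to absolute constants. Both instances have saddlepoints of norm $O(1)$, so all iterates have norm $O(1)$. At such points the two maps differ by $O(\xi)$.

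Each step therefore adds $O(\xi)$ to the deviation between the runs, measured in the norm for $\xi=0$. Averaging does not increase the largest deviation. After $T$ steps, $\mathcal E\ge s_2\ge\frac12-O((T+1)\xi)$. ∎

## Appendix A. Proofs for Section 2

*Proof of Lemma 2.1.* It suffices to prove (2.2) near $U^\star$. Indeed, its right side is convex and vanishes on $U^\star$, while its left side is linear along the segment from $P_{U^\star}(u)$ to $u$.

For the primal form, fix $\theta>\theta_p^\star$ and take $x$ close to $\mathcal X^\star$. Put $\check x=P_{V_p}(x)$ and $\hat x=P_{\mathcal F_p}(\check x)$. Then $\|x-\check x\|\le\kappa\|Ax-b\|$ and $\|\check x-\hat x\|\le\theta(\|x^-\|+\|x-\check x\|)$. Hence

$$\|x-\hat x\|\le\kappa\theta\big(\|x^-\|+2\|Ax-b\|\big)\le4\sqrt5\,\kappa\theta\,\|\ell(x)^-\|.$$

Sharpness at $\hat x$ gives

$$\mu_p\operatorname{Dist}(x,\mathcal X^\star)\le c^\top x-f^\star+2\|x-\hat x\|.$$

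Use $8\sqrt5<18$, extend the inequality to all $x$, and let $\theta\downarrow\theta_p^\star$.

For the dual form, $-b^\top y=q^\top(s-c)$. Fix $\theta>\theta_d^\star$. Near $\mathcal S^\star$, projecting $s$ onto $\mathcal F_d$ gives in the same way

$$\mu_d\|q\|\operatorname{Dist}(s,\mathcal S^\star)\le-b^\top y-f^\star+2\theta\|q\|\,\|s^-\|.$$

Now use $\|s^-\|=2\|\ell(y)^-\|$ and $\operatorname{Dist}(y,U^\star)\le\kappa\operatorname{Dist}(s,\mathcal S^\star)$, and conclude as before. ∎

*Proof of Lemma 2.2.* Choose $\bar u\in U^\star$ whose active set is exactly $I$. The function $v^\top u$ is constant on $U^\star$, so $v^\top(u-\bar u)\le\alpha\operatorname{Dist}(u,U^\star)$ for all $u$. By (2.2), $\bar u$ minimizes $(g-v)^\top u+\beta\|\ell(u)^-\|$.

The subdifferential of $z\mapsto\|z^-\|$ at $\ell(\bar u)$ consists of the nonpositive vectors of norm at most one that are supported on $I$. The optimality condition at $\bar u$ therefore gives the claim. ∎

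*Proof of Lemma 2.3.* Let $(\alpha_p,\beta_p)$ and $(\alpha_d,\beta_d)$ be the constants of Lemma 2.1. In either form, for $i\in I$, Lemma 2.2 with $v=\alpha G^\top e_i$ gives a multiplier $\lambda+\alpha e_i\in\Lambda^\star$ with $\lambda\ge0$ and $\|\lambda\|\le\beta$.

If $j\in B$, then $s_j=0$ on $\mathcal S^\star$ by complementary slackness. The dual form therefore supplies an $x\in\mathcal X^\star$ with $x_j\ge\alpha_d/2\ge1/(2\mathcal N_d)$ and $\|x\|\le\beta_d\le R$.

If $j\notin B$, the primal form supplies an optimal $y$ with $s_j\ge\alpha_p/4\ge1/(4\mathcal N_p)$ and $\|y\|\le\beta_p\le R$. We may project $y$ onto $\operatorname{Im}(A)$. Taking $v=0$ bounds $\operatorname{Dist}(0,U^\star)$ in the same way. This proves items 1 and 2.

For item 3, apply Lemma 2.2 to $v$ and $-v$ and subtract. Every $v\in\operatorname{Im}(G_I^\top)$ of norm $\alpha$ then has a preimage of norm at most $\beta$. Thus $\sigma_{\min}^+(G_I)\ge1/H$.

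In the dual form $G_I=-A_B^\top/2$, so $\kappa_B\le2\mathcal N_d$. In the primal form, take $x$ supported on $B$ with $x_B\perp\operatorname{Null}(A_B)$. Then $x\perp\operatorname{Null}(G_I)$, so $\frac{\sqrt2}4\|A_Bx_B\|\ge\|x_B\|/(18\mathcal N_p)$. Hence $\kappa_B\le7\mathcal N_p$. ∎

*Proof of Lemma 2.4.* Write $\psi=(u,\lambda)$. The argument of $\ell$ in (2.3) equals $u^{k+1}-\omega G^\top(\lambda^{k+1}-\lambda^k)$. The projection inequality and the update of $u$ therefore give

$$\ell(u^{k+1})^\top(\lambda^{k+1}-\lambda)\le\omega\big\langle(\mathrm{Id}-GG^\top)(\lambda^k-\lambda^{k+1}),\ \lambda^{k+1}-\lambda\big\rangle,$$

$$(g-G^\top\lambda^{k+1})^\top(u^{k+1}-u)=\tfrac1\omega\langle u^k-u^{k+1},\ u^{k+1}-u\rangle .$$

Adding these yields

$$\mathcal L(u^{k+1},\lambda)-\mathcal L(u,\lambda^{k+1})\le\tfrac12\|\psi^k-\psi\|_\omega^2-\tfrac12\|\psi^{k+1}-\psi\|_\omega^2 .$$

Summing proves (2.4), since $\mathcal L$ is affine in each argument. If $\psi$ is a saddlepoint, the left side is nonnegative. Convexity of the norm then gives the second claim. ∎

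*Proof of Lemma 2.5.* Put $\Delta_i=2^{-i}\Delta$. Suppose epoch $i$ starts at a point $u^{(i)}$ within $\Delta_i$ of $U^\star$. In (2.4), take $u=P_{U^\star}(u^{(i)})$ and maximize over $\lambda\ge0$ with $\|\lambda\|\le\beta$. Since $\mathcal L(u,\bar\lambda)\le f^\star$, inequality (2.2) gives

$$\alpha\operatorname{Dist}(\bar u,U^\star)\le\beta\Delta_i/K\le\alpha\Delta_{i+1}.$$

This proves the distance bound by induction.

Lemma 2.2 supplies a $\lambda^\star\in\Lambda^\star$ with $\|\lambda^\star\|\le\beta$. Applying Lemma 2.4 at the saddlepoint $(u^\star,\lambda^\star)$ gives $\|\bar u-u^\star\|^2\le\|u^{(i)}-u^\star\|^2+\Delta_i^2$. Summing over $i$ proves (2.5). ∎

## Appendix B. Proof of Theorem 3.2

Let $R_0=18\bar{\mathcal N}$. The method alternates iterations between two searches. Its incumbent is the candidate with the smallest residual

$$\operatorname{res}(x,y)=\|Ax-b\|+\|x^-\|+\|s^-\|+|c^\top x-b^\top y|.$$

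Adding (2.2) for the two forms gives $\mathcal E\le R_0^2\operatorname{res}$. Conversely, $\operatorname{res}\le5\kappa\mathcal E\le R_0\mathcal E$. It therefore suffices to produce one candidate with $\mathcal E\le\varepsilon/R_0^3$.

*First search.* For $K=2,4,8,\dots$, run $\lceil\log_2(K^5/\varepsilon)\rceil$ epochs of length $K$ on each form, starting from zero. Use $\omega=2^{-i}K$ in epoch $i$, and reset the multiplier each time. Once $K\ge2R_0$, this is Refine with $\Delta=K\beta\in[R_0,K^2]$. By Lemma 2.5, the two outputs have error at most $\varepsilon/K^3$. The total work up to that point is $O(\bar{\mathcal N}\ln(\bar{\mathcal N}/\varepsilon))$.

*Second search.* For positive integers $i,j,k$, consider Algorithm 1 with

$$\alpha=2^{-i},\qquad\beta=2^j,\qquad R=2^{2^k},\qquad L=12\cdot2^k,$$

on both forms and with both choices of $M$. In round $t=1,2,\dots$, execute these runs one after another, each from the beginning and with a budget of $\lfloor2^t/(ijk)^2\rfloor$ iterations. Skip runs with zero budget, and stop a run if an operation is undefined. A run that reaches Stage III submits its last pair as a candidate. Round $t$ costs $O(2^t)$ iterations.

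Fix a side $\circ$ and the choice of $M$ that attains the minimum in $\mathcal T_\circ$. Take the least $i$ and $j$ such that $2^{-i}$ is at most, and $2^j$ is at least, the corresponding constant of Lemma 2.1. Take the least $k$ with $2^k\ge\log_2R_0$, requiring also $2^k\ge d$ if $M=1$.

This run satisfies the hypotheses of Theorem 3.1. It reaches error $\varepsilon/R_0^3$ in $O(\mathcal T_\circ+\kappa_B\ln(1/\varepsilon))$ iterations, because Lemma 2.3(3) absorbs the term $\kappa_B\ln R_0$ into $\mathcal T_\circ$. The search multiplies this count by $O((ijk)^2)=O(\Gamma_\circ)$. ∎

## References

[1] B. Adcock, M. J. Colbrook, M. Neyra-Nesterenko. Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods. arXiv:2301.02268.

[2] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201, 2023.

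[3] J. M. Borwein, H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A* 30, 1981.

[4] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.

[5] M. J. Colbrook. WARPd: a linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. *SIAM J. Imaging Sci.* 15, 2022.

[6] R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[7] D. Dadush, L. A. Végh, G. Zambelli. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.

[8] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

[9] R. M. Freund, R. Roundy, M. J. Todd. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. MIT Sloan working paper, 1985.

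[10] A. Gilpin, J. Peña, T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Math. Program.* 133, 2012.

[11] B. He, X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5, 2012.

[12] T. Liu, H. Lu, D. Ge. On finite identification in PDHG for linear programming. arXiv:2612.41255.

[13] I. Loris, C. Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. *Inverse Problems* 27, 2011.

[14] H. Lu, J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. *Math. Program.* 212, 2025.

[15] H. Lu, J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144.

[16] J. Peña, N. Soheili. Projection and rescaling algorithm for finding maximum support solutions to polyhedral conic systems. arXiv:2003.08911.

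[17] Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[18] Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043.

[19] Z. Xiong, R. M. Freund. Computational guarantees for restarted PDHG for LP based on "limiting error ratios" and LP sharpness. arXiv:2312.14774.

[20] Z. Xiong, R. M. Freund. On the relation between LP sharpness and limiting error ratio and complexity implications for restarted PDHG. arXiv:2312.13773.

[21] Z. Xiong, R. M. Freund. Level-set geometry and the theoretical performance of PDHG for conic linear optimization. arXiv:2609.19097.
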